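# KEEPING ANSWERS DISTINCT UNDER PEER PAYMENTS: TIGHT BOUNDS IN A SYMMETRIC SIGNAL MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Peer payments can buy maximum reasoning effort from agents who then merge distinct answers. We determine how far a better payment rule can prevent this. We use a symmetric model with $L$ answers and two reasoning settings, and allow every pairwise score on $m$ questions that is truthful on categorical signal laws. Any such score that sustains honest high effort also sustains, at large rewards, a shared merging rule with at most $m$ labels. For $2\le m\le L$, a spanning-forest score shows that this bound is exact. When the reward is a fixed multiple $\kappa\ge2$ of the least sufficient reward, the best guarantee, up to the cap $L$, is $\Theta(m^2)$ labels with a fixed, sufficiently large payment range and $\Theta(m^3)$ with an unrestricted range. We give the full tradeoff up to absolute constants. For fixed $\kappa\ge3$ and unrestricted range, excluding every shared deterministic merge takes $\Theta(L^{2/3})$ questions.

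## 1 INTRODUCTION

A requester who pays AI agents without checking their answers needs two things from the payment rule. The agents must perform the costly reasoning, and their reports must retain what the reasoning found. Multi-task peer prediction addresses the first need by comparing reports across a batch of questions (Dasgupta & Ghosh, 2013; Shnayder et al., 2016). Anonymous (2026) shows that the standard excess-agreement score can fail the second. In a symmetric signal model, every nonconstant way of merging answers becomes a maximum-effort equilibrium once the reward is large enough. That paper calls for mechanisms that pay for information without supporting such conventions.

Determinant mutual information (DMI) pays nothing to merged reports, but it uses $2L$ questions for $L$ answers (Kong, 2020). This already exceeds the seven-question rounds of Anonymous (2026), and it is out of reach for large answer spaces. We therefore ask: **with $m$ questions per round, how many answers can the best payment rule keep distinct?**

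Existing task bounds concern truthfulness itself (Kong, 2026; Aznag et al., 2026), as do characterizations of elicitable signal laws (Zheng et al., 2021). On the categorical laws considered here, two questions already suffice for truthfulness, so the issue is which other equilibria come with it. Other negative results rely on cheap coordinating signals (Gao et al., 2016) or on having fewer reports than signals (Frongillo et al., 2026). Our agents have no cheap signal and may use every label.

The answer depends on two further resources. The *window* $\kappa$ is the factor by which the reward exceeds the least reward that sustains honest high effort. The *stake* $B$ is the range of payments at that least reward, in units of the extra reasoning cost. Table 1 summarizes the results.

Table 1: The largest number of labels that a score can force every high-effort equilibrium convention to use, up to the cap $L$. Conventions are shared deterministic reporting rules. Scores are pairwise and truthful on categorical laws, and the model is symmetric with two settings.

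| Reward | Stake | Labels kept distinct |
|---|---|---|
| Arbitrarily large | Unrestricted | Exactly $m$ |
| Fixed window $\kappa\ge2$ | Fixed, sufficiently large | $\Theta(m^2)$ |
| Fixed window $\kappa\ge2$ | Unrestricted | $\Theta(m^3)$ |

Thus merging affects the whole class of scores. For every score in the class, a reward just 1% above the minimum sustains a convention with $O(m^3)$ labels, however large $L$ is. Under that convention, no aggregation of any number of agents has accuracy above $O(m^3/L)$. We also construct scores that match the limits in Table 1.

The cubic exponent comes from a connection with quantum query complexity. An expected payment is a low-degree polynomial in the reporting rule, and detecting a merge is a collision problem. Our impossibility proof adapts the polynomial arguments of Aaronson & Shi (2004) and Zhandry (2012). The matching payment is entirely classical, but follows the outline of the collision algorithm of Brassard et al. (1997). To our knowledge, neither this connection nor a tight bound on merging over a general class of scores was previously known.

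## 2 Signals, Payments and Conventions

**What agents choose.** There are $n\ge2$ agents and $m\ge2$ independent questions per round. Each true answer $Y$ has the uniform law $\nu$ on $[L]$, where $L\ge2$. For the whole round, an agent selects a low or high setting, with reliabilities $0\le\lambda_0<\lambda_1\le1$. The high setting costs $c>0$ more per round.

At reliability $\lambda$, the agent's signal $Z_i$ copies $Y$ with probability $\lambda$ and is otherwise a fresh draw from $\nu$. Signals are independent given $Y$. This is the channel of Anonymous (2026), with accuracy $\lambda+(1-\lambda)/L$. As in that paper, the agent applies one stochastic reporting matrix $F_i$ independently to every question. Section 4.3 treats longer menus and continuous effort.

**How agents are paid.** A *score* $S$ is any real function of an agent's $m$ reports and one peer's $m$ reports. It may depend on $L,\lambda_0,\lambda_1$ and $c$. Every agent receives $r$ times its average score against its peers, and utility is expected payment minus cost. Write $U(P)$ for the expected score when the report pairs are independent with law $P$. Rows of $P$ index the agent's own report. The function $U$ is a homogeneous polynomial of degree $m$.

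**Which scores are allowed.** Let $\Delta(P)$ be $P$ minus the product of its marginals. We call $P$ *categorical* if every off-diagonal entry of $\Delta(P)$ is nonpositive. This is the weak form of the condition in Shnayder et al. (2016). A score is *admissible* if

$$U(F^\top P)\le U(P)\quad\text{for every categorical }P\text{ and every stochastic }F. \tag{1}$$

Excess agreement has $U(P)=\operatorname{tr}\Delta(P)$ and is admissible. Condition (1) asks a replacement to keep that guarantee.

Some condition of this kind is needed. A requester certain of uniform label frequencies could pay agreement minus $L$ times cross-question agreement. Agents would then abandon any merged label for an unused one. They would also misreport common answers whenever the true frequencies were sufficiently uneven.

**Conventions.** A *convention* is a map $g:[L]\to[L]$. It denotes the profile in which every agent takes the high setting and reports $g(Z_i)$. Let $|g|$ be the number of labels it uses, and let $f_g(b)=|g^{-1}(b)|/L$. Define $V_g(\lambda)$ as the expected score of an agent who follows $g$ at reliability $\lambda$ while its peers follow the convention. The *effort incentive* is

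$$D(g)=V_g(\lambda_1)-V_g(\lambda_0).$$

**Proposition 1 (Equilibrium criterion).** *For an admissible score, $V_g$ is nondecreasing, and $g$ is a Nash equilibrium against joint setting and reporting deviations if and only if $rD(g)\ge c$. Under $g$, every aggregation rule has accuracy at most $|g|/L$.*

Appendix A gives the proof. We consider only scores with $D(\mathrm{id})>0$, since the others never sustain honest high effort. The least sufficient reward is then $r^*=c/D(\mathrm{id})$.

**The requester's guarantee.** A requester who knows $c$ only within a factor $\kappa$ may have to pay $\kappa r^*$. The *resolution* of a score at window $\kappa$ is the least $|g|$ among conventions that are equilibria at that reward. These are the conventions with $D(g)\ge D(\mathrm{id})/\kappa$. For $\kappa=\infty$, we take the least $|g|$ with $D(g)>0$. The stake of a score is $(\max S-\min S)/D(\mathrm{id})$. Define

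$$K_L(m,\kappa,B)=\text{the largest resolution at window }\kappa\text{ of an admissible score with stake at most }B.$$

For excess agreement, $D(g)=(\lambda_1-\lambda_0)\lambda_1(1-\|f_g\|_2^2)$. Its resolution at window 2 is therefore two, for every $m$ and $L$. We write

$$\delta=(\lambda_1-\lambda_0)\lambda_1(1-1/L)$$

for its effort incentive under honest reporting.

## 3 Can any score avoid merging at large rewards?

We first allow arbitrary rewards and stakes. In this regime each question keeps exactly one answer distinct.

**Theorem 2 (Exact resolution at large rewards).** *For all $m,L\ge2$,*

$$K_L(m,\infty,\infty)=\min\{m,L\}.$$

*For $m\le L$, the score (2) attains this value. In every equilibrium of (2), symmetric or not, an agent who takes the high setting uses a reporting matrix of rank at least $m$.*

For example, with ten options and seven questions, every admissible score that can buy honest high effort also sustains a convention with at most seven labels. Ten questions suffice to exclude every merge.

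**The forest score.** Index the questions by $0,\dots,m-1$. Let $a_t$ and $b_t$ be the two agents' reports, and let $e_a$ be the coordinate vector of label $a$. Define

$$S_m=\frac1{m!}\det\Big[\big\langle e_{a_s}-e_{a_0},\;e_{b_t}-e_{b_0}\big\rangle\Big]_{s,t=1}^{m-1}. \tag{2}$$

Its expectation is the sum of the principal minors of $\Delta(P)$ of order $m-1$. At $m=2$, the score is excess agreement. At $m=L$, its expectation is $L\det P$, whereas DMI pays a multiple of $(\det P)^2$. The family therefore connects the two established scores.

For categorical $P$, the matrix $\Delta(P)$ is a graph Laplacian. Its principal minors count weighted forests, and misreporting can only remove forests from the count or reverse their signs. This is the reasoning behind the all-minors matrix-tree theorem (Chaiken, 1982). Appendix B proves admissibility directly and establishes the matching impossibility result.

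## 4 What does a limited reward window buy?

A requester who can calibrate the reward does not need merged reports to have zero effort incentive. It is enough to make their incentive smaller by a factor $\kappa$.

**Theorem 3 (Questions, windows and stakes).** *For all $m,L\ge2$, finite $\kappa\ge2$ and $B\in[6/\delta^2,\infty]$,*

$$K_L(m,\kappa,B)=\Theta\!\left(\min\left\{L,\;m+\frac{m^2\,\min\{m,\ln(B\kappa)\}}{\ln^2\kappa}\right\}\right). \tag{3}$$

*The implied constants are absolute.*

At a fixed window, resolution grows like $m^2\ln B$ until it reaches order $m^3$ or $L$. The cubic rate therefore requires stakes exponential in $m$. The next two subsections give the two sides of (3).

### 4.1 Every score sustains a hashed convention

**Proposition 4 (Limits for all admissible scores).** *Fix an admissible score with $D(\mathrm{id})>0$ and a finite $\kappa>1$. At reward $\kappa r^*$, some equilibrium convention satisfies*

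$$|g|\le 2m+\left\lceil\frac{8\pi^2m^3}{\operatorname{arcosh}^2\kappa}\right\rceil. \tag{4}$$

*If $\kappa\ge2$, the stake is at most $B$, and $\ln(B\kappa)\le m$, then some equilibrium convention at that reward satisfies*

$$|g|\le1+O\big(m^2\ln(B\kappa)/\ln^2\kappa\big).$$

The proof hashes the answers at random into $j$ cells. The mean effort incentive is a polynomial in $1/j$ of degree below $2m$, and its value at zero is the honest incentive. This is the small-range method of Zhandry (2012), applied to partitions. An extrapolation inequality then limits how small the polynomial can be at $1,1/2,\dots,1/k$. A bounded stake makes its high-order coefficients negligible, which lowers the effective degree to $O(\ln(B\kappa))$. Appendix C gives the details.

### 4.2 Weighted excess agreement attains the limits

We multiply two-question excess agreement by a weight $W$ computed from the *peer's* reports on the other questions. An agent cannot influence its own weight. The product is admissible whenever $W$ has nonnegative mean under every label distribution, even if some realized weights are negative.

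**Proposition 5 (Matching scores).** *Let $k\ge1$ be an integer, $L\ge1024k$, $2\le\kappa<\infty$ and $\ell=\ln\kappa$. Weighted excess agreement can have resolution greater than $k$ at window $\kappa$ with each of the following budgets:*

1. *$2k+4$ questions and stake at most $4/\delta$;*
2. *$O(\sqrt{k\ell})$ questions and stake at most $6/\delta$;*
3. *$O(\ell\sqrt{k/h}+h)$ questions and stake at most $25^h/\delta$, for any integer $h\ge10\ell$.*

The first weight checks that the peer uses more than $k$ labels. The second collects a set of the peer's labels and counts how often they recur. The third is an unbiased estimate of a squared Chebyshev polynomial in the probability that they do not recur. This polynomial takes the place of quantum search in Brassard et al. (1997). Unbiased Chebyshev estimators with controlled coefficients also underlie support-size estimation (Wu & Yang, 2019). Appendix D constructs the weights and completes the proof of Theorem 3.

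### 4.3 Longer menus and continuous effort

Additional settings give agents more deviations. The impossibility bound survives with a wider window. In the next statement, conventions use the highest setting.

**Proposition 6 (Other effort menus).** *Suppose an admissible score sustains honest maximum effort at reward $r$, and let $1<\kappa<\infty$. A convention satisfying (4) is an equilibrium at reward $C\kappa r$ in each of the following cases:*

1. *The menu has increasing reliabilities and costs $c_0<\dots<c_J$, and $C=(c_J-c_0)/(c_J-c_{J-1})$.*
2. *Effort is $s\in[0,1]$, reliability is differentiable and concave with $\lambda'(1)>0$, cost is differentiable, convex and strictly increasing, and $C=m^2$.*

The second case contains the continuous model of Anonymous (2026). The constructions in Proposition 5 keep their resolution under these menus, because their expected scores are proportional to the agent's reliability. With unrestricted stakes, (3) consequently holds in the continuous model whenever $\kappa\ge m^4$.

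## 5 How many questions exclude every merge?

At a fixed window and unrestricted stake, $O(L^{1/3})$ questions keep a constant fraction of the labels distinct. Excluding even a single merged pair takes more.

**Theorem 7 (Excluding all merging conventions).** *For $L\ge2$ and finite $\kappa\ge3$, the least $m$ with $K_L(m,\kappa,\infty)=L$ is*

$$\Theta\!\left(\min\{L,\;L^{2/3}(\ln\kappa)^{1/3}\}\right).$$

We prove that this number equals, within constant factors, the degree needed to approximate the element-distinctness function to error $1/\kappa$. The rate then follows from results of Sherstov (2020) and Sherstov & Thaler (2023). Appendix E states their theorem and gives both directions of the reduction.

## 6 Toward peer payments for large answer spaces

**Match the batch to the answer space.** Within the admissible class, a better score cannot compensate for a batch that is too small. At a fixed window and stake, keeping $b$ bits of an answer distinct requires $\Omega(2^{b/2})$ questions. Unrestricted stakes reduce this only to $\Omega(2^{b/3})$.

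**Calibrate the reward.** Knowledge of reasoning costs also protects the content of reports. Moving from arbitrary rewards to a fixed window raises the best resolution from linear to quadratic in the batch size, without requiring growing stakes.

**Separate existence from selection.** The impossibility results produce Nash equilibria that need not be strict, and they do not show that learning reaches them. The finite-window guarantees concern shared deterministic conventions. The forest score additionally excludes randomized policies of low rank, but none of our scores excludes a shared permutation. The constants are not tuned for small answer spaces.

**Conclusion.** In the symmetric two-setting model, answer merging is a limitation of all pairwise scores that retain the truthfulness guarantee of excess agreement. Its extent is set by the batch size, the reward window and the stake. We have determined that dependence exactly at large rewards and up to constants at finite windows $\kappa\ge2$.

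## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been independently reviewed or machine-checked.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendices A–D use only standard facts. Appendix E also uses the approximate-degree theorem stated there.

## A THE EQUILIBRIUM CRITERION

For distributions $\tau,f$ on $[L]$ and $\rho\in[0,1]$, put

$$P(\rho,\tau,f)=\rho\operatorname{diag}(f)+(1-\rho)\tau f^\top.$$

Its covariance is $\rho(\operatorname{diag}(f)-ff^\top)$, so it is categorical. We call $F^\top P$ a *garbling* of $P$.

*Proof of Proposition 1.* Write $f=f_g$. Two agents at reliabilities $\lambda$ and $\lambda_1$ both copy $Y$ with probability $\lambda\lambda_1$. Otherwise their signals are independent and uniform. Hence

$$V_g(\lambda)=U(P(\lambda\lambda_1,f,f)).$$

Keeping a report with probability $\alpha$ and otherwise redrawing it from $f$ garbles $P(\rho,f,f)$ into $P(\alpha\rho,f,f)$. By (1), $V_g$ is nondecreasing.

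Apply a permutation within one cell of $g$ simultaneously to $Y$ and all signals. This preserves their joint law and every merged signal. Given the merged signals, $Z_i$ is therefore uniform on its cell. Any policy applied to $Z_i$ thus produces the same report law as its cell average applied to $g(Z_i)$. By (1), the best expected score at reliability $\lambda$ is $V_g(\lambda)$. Comparing the two settings gives the criterion $rD(g)\ge c$.

By the same symmetry, $Y$ is uniform on its cell given $g(Y)$ and all reports. Even an aggregator told $g(Y)$ gains only $1/L$ in accuracy from each cell. □

## B EXACT RESOLUTION AT LARGE REWARDS

We prove Theorem 2. Resolution never exceeds $L$, and extra questions can be ignored. We may therefore assume $m\le L$.

**Every score sustains at most $m$ labels.** Put $\rho=\lambda_1^2$ and

$$\Phi(f)=U(P(\rho,\nu,f))-U(P(0,\nu,f)).$$

Both arguments of $U$ are linear in $f$, so $\Phi$ is homogeneous of degree $m$. It is nonzero because

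$$\Phi(\nu)=V_{\mathrm{id}}(\lambda_1)-V_{\mathrm{id}}(0)\ge D(\mathrm{id})>0.$$

We claim that $D(g)=0$ implies $\Phi(f)=0$ for $f=f_g$. If $D(g)=0$, the nondecreasing polynomial $V_g$ is constant on $[\lambda_0,\lambda_1]$, and hence everywhere. Thus $U(P(\rho,f,f))=U(ff^\top)$.

Since $\nu$ has full support, the vector

$$\tau=\frac{(1-\alpha\rho)\nu-\alpha(1-\rho)f}{1-\alpha}$$

is a distribution for all small $\alpha\ge0$. Keeping a report with probability $\alpha$ and otherwise redrawing it from $\tau$ garbles $P(\rho,f,f)$ into $P(\alpha\rho,\nu,f)$. Redrawing every report from $f$ garbles the latter into $ff^\top$. Two applications of (1) give

$$U(ff^\top)\le U(P(\alpha\rho,\nu,f))\le U(P(\rho,f,f))=U(ff^\top).$$

The middle expression is a polynomial in $\alpha$ that is constant on an interval. Its values at zero and one therefore agree, which proves the claim.

Choose a monomial of $\Phi$ with nonzero coefficient, and let $T$ be its set of variables. Then $|T|\le m$, and $\Phi$ remains nonzero when the other variables are set to zero. By homogeneity, it does not vanish identically on the hyperplane $\sum_{b\in T}x_b=L$.

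Eliminating one variable gives a nonzero polynomial of degree at most $L$. Newton's forward-difference formula determines such a polynomial from its values at nonnegative integer points with coordinate sum at most $L$. Hence $\Phi(x)\ne0$ for some nonnegative integer vector $x$ supported on $T$ with sum $L$.

Take a convention with $f_g=x/L$. It uses at most $m$ labels, and the claim gives $D(g)>0$.

**Expectation of the forest score.** Let $d=m-1$. For $T\subseteq[L]$ with $|T|=d$, let $v_T(a)=(1,e_a|_T)\in\mathbb R^m$. The Cauchy–Binet formula, together with subtraction of the first column from the others, gives

$$m!\,S_m=\sum_{|T|=d}\det[v_T(a_0),\dots,v_T(a_d)]\;\det[v_T(b_0),\dots,v_T(b_d)].$$

Expand both determinants and use independence across questions. Each summand has mean $m!\det\mathbb E[v_T(a)v_T(b)^\top]$. Taking the Schur complement of the top-left entry yields

$$U(P)=\sum_{|T|=d}\det\Delta(P)[T,T]=:E_d(\Delta(P)). \tag{5}$$

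Up to sign, $E_d$ is a coefficient of the characteristic polynomial.

**Admissibility.** Let $P$ be categorical and write $\Delta=\Delta(P)$. A policy $F$ earns

$$E_d(F^\top\Delta)=E_d(\Delta F^\top).$$

This expression is affine in each row of $F$, so a deterministic policy $\phi$ maximizes it. It suffices to prove, for every $T$, that

$$\det[\Delta(z,\phi(z'))]_{z,z'\in T}\le\det\Delta[T,T]. \tag{6}$$

The rows of $\Delta$ sum to zero. Row $z$ therefore equals $\sum_{y\ne z}\omega_{zy}(e_z-e_y)^\top$, where $\omega_{zy}=-\Delta(z,y)\ge0$. Expand each side of (6) by linearity in its rows. The terms are indexed by choices of an arc $z\to y(z)$ for every $z\in T$, with nonnegative weight $\prod_z\omega_{z,y(z)}$.

If the arcs contain a directed cycle, the corresponding rows sum to zero, and both terms vanish. Otherwise the arcs form a forest. The right-hand matrix is then triangular with unit diagonal in a suitable order, so its determinant is one. The left-hand matrix either has repeated columns or is, up to column order, a submatrix of a directed incidence matrix. Total unimodularity makes its determinant $0$ or $\pm1$. This proves (6).

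**Equilibria.** Let $\Pi=I-\mathbf1\mathbf1^\top/L$. At reliabilities $\lambda,\lambda'$, the report covariance is $(\lambda\lambda'/L)F_i^\top\Pi F_j$. Thus

$$V_{\mathrm{id}}(\lambda)=\binom{L-1}{d}(\lambda\lambda_1/L)^d,$$

and $D(\mathrm{id})>0$.

Since $F_i\mathbf1=\mathbf1$, we have $\operatorname{rank}(\Pi F_i)=\operatorname{rank}(F_i)-1$. If $\operatorname{rank}(F_i)<m$, then (5) vanishes at both settings against every peer. Such an agent strictly prefers the low setting. In particular, every equilibrium convention uses at least $m$ labels. □

## C HASHING AND EXTRAPOLATION

Put $N=2m$ and scale the score so that $D(\mathrm{id})=1$. Define a random convention $g_j$ as follows. Hash each answer independently and uniformly into $[j]$, then give the nonempty cells distinct, uniformly random labels from $[L]$.

**Lemma 8 (Hashing polynomial).** *There is a polynomial $q(x)=\sum_iq_ix^i$ of degree at most $N-1$ such that $q(0)=1$ and $q(1/j)=\mathbb E D(g_j)$ for every integer $j\ge1$. If the stake is at most $B$, then $|q_i|\le BN^{2i}/i!$.*

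*Proof.* Condition on the two agents' $N$ signals, and suppose they contain $s$ distinct values. The hash induces a specified partition of these values into $b$ blocks with probability

$$x^{s-b}\prod_{l=0}^{b-1}(1-lx),\qquad x=1/j. \tag{7}$$

This formula also holds when $b>j$, and its degree is at most $s-1$. Given the partition, its blocks receive uniformly random distinct labels, with a law independent of $j$. Averaging over signals at each setting and subtracting defines $q$.

At $x=0$, only the partition into singletons has nonzero weight. This corresponds to a uniformly random shared permutation, which leaves the report law unchanged. Hence $q(0)=D(\mathrm{id})=1$.

For the coefficient bound, center the score so that $|S|\le B/2$. Build each partition by adding one value at a time. When there are $b$ blocks, the new value joins one of them with weight $x$ or opens a new block with weight $1-bx$. After taking absolute values of coefficients, the sum of (7) over all partitions is therefore bounded coefficientwise by

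$$\prod_{l=0}^{s-1}(1+2lx),$$

and hence by $e^{N^2x}$. Each of the two settings contributes at most $B/2$ times this bound. □

The next lemma uses rounded, quadratically spaced nodes. Related rounded Chebyshev nodes give well-conditioned Richardson extrapolation in Low et al. (2019).

**Lemma 9 (Extrapolation from reciprocal integers).** *Let $d,J\ge1$ and $k>J+d$ be integers. Every polynomial $p$ of degree at most $d$ satisfies*

$$|p(0)|\le\cosh\!\left(\pi d\sqrt{\frac{J+d}{k-J-d}}\right)\max_{j\in\{J,\dots,k\}}|p(1/j)|.$$

*Proof.* Put $a=d\sqrt{(J+d)/(k-J-d)}$ and, for $0\le i\le d$, let

$$u_i=\frac{ka^2}{a^2+i^2},\qquad j_i=\lfloor u_i\rfloor-i.$$

Then $j_0=k$, $j_d=J$, and $j_i\le u_i$. For $i<l$, we also have $j_i-j_l\ge u_i-u_l>0$.

Lagrange interpolation gives $p(0)=\sum_i\beta_ip(1/j_i)$, where

$$|\beta_i|=\prod_{l\ne i}\frac{j_i}{|j_i-j_l|}\le\prod_{l\ne i}\frac{u_i}{|u_i-u_l|}=\prod_{l\ne i}\frac{a^2+l^2}{|l^2-i^2|}.$$

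The product of the last denominators is $(d!)^2$ for $i=0$. For $i\ge1$, it is $(d-i)!(d+i)!/2\ge(d!)^2/2$. Therefore

$$\sum_i|\beta_i|\le\prod_{l\ge1}\left(1+\frac{a^2}{l^2}\right)\left(1+2\sum_{i\ge1}\frac{a^2}{a^2+i^2}\right)=\frac{\sinh\pi a}{\pi a}\cdot\pi a\coth\pi a=\cosh\pi a.\qquad\square$$

*Proof of Proposition 4.* Let $k$ be one less than the resolution. Every convention with at most $k$ labels has $0\le D(g)<1/\kappa$. Consequently,

$$0\le q(1/j)<1/\kappa\qquad(1\le j\le k). \tag{8}$$

If $k\le N$, then (4) is immediate. Otherwise apply Lemma 9 with $d=N-1$ and $J=1$. It gives

$$\kappa<\cosh\!\left(\pi\sqrt{N^3/(k-N)}\right).$$

Thus $k<N+\pi^2N^3/\operatorname{arcosh}^2\kappa$, which proves (4).

For the second assertion, note that every stake is at least one. Set

$$d=\lceil\ln(2B\kappa)\rceil,\qquad J=\lceil e^2N^2/d\rceil,$$

and let $p$ be the degree-$d$ truncation of $q$. For $0\le x\le1/J$, Lemma 8 and $i!\ge(i/e)^i$ give

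$$|q(x)-p(x)|\le B\sum_{i>d}\frac{(d/e^2)^i}{i!}\le B\sum_{i>d}e^{-i}\le\frac1{2\kappa}.$$

Hence $p(0)=1$ and $|p(1/j)|\le3/(2\kappa)$ for $J\le j\le k$. For $\kappa\ge2$, we have $\operatorname{arcosh}(2\kappa/3)\ge\ln\kappa$. Lemma 9 therefore gives

$$k\le(J+d)\left(1+\frac{\pi^2d^2}{\ln^2\kappa}\right),$$

an inequality that is trivial when $k\le J+d$.

The assumption $\ln(B\kappa)\le m$ implies $d\le N$, so $J+d\le(e^2+2)N^2/d$. Also $\ln\kappa\le d\le4\ln(B\kappa)$. It follows that $k=O(m^2\ln(B\kappa)/\ln^2\kappa)$. □

*Proof of Proposition 6.* By Appendix A, following $g$ is optimal at every reliability, and $V_g$ is nondecreasing. Only effort deviations remain.

For a finite menu, define $D$ using the two highest settings. The honest equilibrium requires $rD(\mathrm{id})\ge c_J-c_{J-1}$. Proposition 4 supplies a convention satisfying (4) with $D(g)\ge D(\mathrm{id})/\kappa$. At reward $C\kappa r$, every lower setting loses at least $C\kappa rD(g)\ge c_J-c_0$ in payment. This covers any saving in cost.

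For continuous effort, put $\lambda_1=\lambda(1)$. The honest equilibrium requires

$$rV_{\mathrm{id}}'(\lambda_1)\lambda'(1)\ge c'(1)>0.$$

The proof of (4) applies with $D(g)$ replaced by $V_g'(\lambda_1)\ge0$. In Lemma 8, one differentiates the signal probabilities instead of subtracting them. We obtain a convention satisfying (4) with $V_g'(\lambda_1)\ge V_{\mathrm{id}}'(\lambda_1)/\kappa$.

Apply Markov's polynomial inequality to the nondecreasing polynomial $V_g$, of degree at most $m$, on $[\lambda(s),\lambda_1]$. Together with concavity of $\lambda$, it gives

$$V_g(\lambda_1)-V_g(\lambda(s))\ge\frac{V_g'(\lambda_1)(\lambda_1-\lambda(s))}{m^2}\ge\frac{V_g'(\lambda_1)\lambda'(1)(1-s)}{m^2}.$$

At reward $m^2\kappa r$, the payment loss is at least $c'(1)(1-s)\ge c(1)-c(s)$. □

## D CONSTRUCTING THE WEIGHTS

**Weighted scores.** Let $S=WS_2$, where $S_2\in[-1,1]$ is (2) on two questions and $W$ uses only the peer's other reports. Write $w(f)$ for the mean of $W$ when those reports have law $f$. Independence gives

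$$U(P)=w(f)\operatorname{tr}\Delta(P),$$

where $f$ is the peer's marginal. The score is admissible if $w\ge0$. In that case,

$$D(\mathrm{id})=\delta w(\nu),\qquad D(g)\le\delta w(f_g),\qquad \text{stake}\le\frac{2\max|W|}{\delta w(\nu)}. \tag{9}$$

Call $f$ *sparse* if it is supported on at most $k$ labels. To prove Proposition 5, it suffices to arrange $w(f)<w(\nu)/\kappa$ for every sparse $f$.

**Anchors.** Fix a positive integer $t\le k+1$. Read $2t$ peer reports, and let $A$ consist of the first $t$ distinct labels. If there are fewer, set $W=0$. Put $x_0=t/(128k)$. We use two facts.

(a) Under $\nu$, the set $A$ exists with probability at least $1/2$, and $\nu(A)=t/L\le x_0/8$.

Until $A$ is complete, each draw is a repeat with probability at most $t/L\le1/4$. The expected number of such repeats is at most $t/2$. Failure requires more than $t$ repeats, so Markov's inequality proves the probability bound.

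(b) Under a sparse $f$, the probability that $A$ exists and $f(A)<x_0$ is at most $2^{-t}$.

Call a label light if its mass is below $1/(64k)$. Light labels have total mass at most $1/64$. If $f(A)<x_0$, more than $t/2$ of the $2t$ draws are light. A union bound gives probability at most $2^{2t}64^{-t/2}=2^{-t}$.

*Proof of Proposition 5.* Write $a=\ln(16\kappa)\le5\ell$.

**First weight.** Take $t=k+1$, and let $W$ indicate that $A$ exists. Then $w(\nu)\ge1/2$, while $w(f)=0$ for sparse $f$. This uses $2k+4$ questions and has stake at most $4/\delta$.

If the value of $t$ in either remaining construction exceeds $k$, use this first weight instead. It needs at most $2t+2$ questions and meets the stated stake bound. We may thus assume $t\le k$, so $x_0\le1/128$.

**Second weight.** Take $t=\lceil32\sqrt{ka}\rceil$. Since $t\le k$, we have $a\le k$ and hence $t\ge32a$. Also $\mu:=tx_0\ge8a$.

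Read $t$ further peer reports, and let $X$ count those in $A$. Let $W$ indicate that $A$ exists and $X\le\mu/2$.

Under $\nu$, the conditional mean of $X$ is at most $\mu/8$. Markov's inequality and (a) give $w(\nu)\ge3/8$. Under a sparse $f$, fact (b) and the Chernoff bound give

$$w(f)\le2^{-t}+e^{-\mu/8}\le2e^{-a}=\frac1{8\kappa}.$$

The score uses $3t+2=O(\sqrt{k\ell})$ questions and has stake at most $6/\delta$.

**Third weight.** Take

$$t=\left\lceil a\sqrt{k/h}\right\rceil+5h,\qquad b=\left\lceil\frac{a^2}{h^2x_0}\right\rceil,\qquad\gamma=bx_0.$$

Since $h\ge2a$,

$$a^2/h^2\le\gamma\le1/4+1/128<1/2.$$

Therefore $y_0:=(1-x_0)^b\ge1/2$. With $T_h$ the Chebyshev polynomial of the first kind, write

$$T_h(y/y_0)^2=\sum_{i=0}^{2h}\alpha_iy^i.$$

The Chebyshev recurrence bounds the absolute coefficient sum of $T_h$ by $(1+\sqrt2)^h$. It follows that $\sum_i|\alpha_i|\le25^h$.

Read $2h$ further blocks of $b$ peer reports. Let $I_l$ indicate that block $l$ avoids $A$. When $A$ exists, set

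$$W=\sum_{i=0}^{2h}\alpha_i\prod_{l=1}^{i}I_l.$$

Then $|W|\le25^h$. Given $A$, the indicators are independent, so

$$\mathbb E[W\mid A]=T_h\!\left(\frac{(1-f(A))^b}{y_0}\right)^2\ge0. \tag{10}$$

In particular, $w\ge0$ for every $f$.

If $f(A)\ge x_0$, the argument of $T_h$ lies in $[0,1]$, and (10) is at most one. For sparse $f$, fact (b) and $t\ge5h$ give

$$w(f)\le1+2^{-t}25^h<2.$$

Under $\nu$, the argument is at least

$$\left(\frac{1-x_0/8}{1-x_0}\right)^b\ge1+\gamma/2.$$

For $z\ge1$, we have $T_h(z)\ge\frac12(z+\sqrt{z^2-1})^h$. Using (a), we obtain

$$w(\nu)\ge\tfrac18(1+\sqrt\gamma)^{2h}\ge\tfrac18e^{h\sqrt\gamma}\ge\tfrac18e^a=2\kappa.$$

This gives the required ratio, and (9) bounds the stake by $25^h/\delta$. The number of questions is

$$2t+2hb+2\le2t+2h+\frac{256ka^2}{ht}+2=O(\ell\sqrt{k/h}+h).\qquad\square$$

*Proof of Theorem 3.* Put $\ell=\ln\kappa$, $H=\min\{m,\ln(B\kappa)\}$ and $\Psi=m+m^2H/\ell^2$. Proposition 4 and $\operatorname{arcosh}\kappa\ge\ell$ give $K_L=O(\min\{L,\Psi\})$.

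For the reverse bound, choose an absolute constant $\eta_1\le1/14$ so small that the $O(h)$ term in Proposition 5(3) is at most $m/2$ whenever $h\le\eta_1m$. Then choose a sufficiently small absolute constant $\eta_0\le1/1024$, and let

$$k=\lfloor\eta_0\min\{L,\Psi\}\rfloor.$$

We construct a score with resolution greater than $k$. If $k\le1$, the score $S_2$ suffices, with stake at most $2/\delta$. Otherwise $L\ge1024k$, and there are three cases.

If $\Psi\le2m$, the first weight uses $2k+4\le8\eta_0m\le m$ questions.

If $\Psi>2m$, then $k\le2\eta_0m^2H/\ell^2$. When $H<12\ell/\eta_1$, this gives

$$\sqrt{k\ell}\le m\sqrt{24\eta_0/\eta_1}.$$

The second weight then fits within $m$ questions. Both of the first two weights have stake at most $6/\delta\le B$.

In the remaining case, $\Psi>2m$ and $H\ge12\ell/\eta_1$. Take $h=\lfloor\eta_1H\rfloor$. Then $h\ge10\ell$ and $h\ge\eta_1H/2$, so

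$$\ell\sqrt{k/h}\le2m\sqrt{\eta_0/\eta_1}.$$

The third weight fits within $m$ questions. Finally, $\ln B\ge H-\ell\ge H/2$, so $h\le(\ln B)/7$ and $25^h\le\sqrt B$. Its stake is at most $\sqrt B/\delta\le B$. □

## E REDUCTION TO ELEMENT DISTINCTNESS

Encode $g:[L]\to[L]$ by the variables $x_{zb}=\mathbf1\{g(z)=b\}$. Let $d_\varepsilon(L)$ be the least degree of a real polynomial that is within $\varepsilon$ of one on every injective $g$, and within $\varepsilon$ of zero on every other $g$. For $0<\varepsilon\le1/3$,

$$d_\varepsilon(L)=\Theta\!\left(\min\{L,\;L^{2/3}\ln^{1/3}(1/\varepsilon)\}\right). \tag{11}$$

The upper bound is due to Sherstov (2020), and the matching lower bound to Sherstov & Thaler (2023).

*Proof of Theorem 7.* Let $m^*$ be the least sufficient number of questions and put $d=d_{1/\kappa}(L)$. We show that

$$d/2\le m^*\le2d+2.$$

Suppose a score on $m$ questions has resolution $L$. For fixed signals $z_1,\dots,z_{2m}$, its value under $g$ is

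$$\sum_{b_1,\dots,b_{2m}}S(b_1,\dots,b_{2m})\prod_{l=1}^{2m}x_{z_lb_l}.$$

Hence $D(g)/D(\mathrm{id})$ is a polynomial of degree at most $2m$. It equals one on permutations, since they preserve the report law. It lies in $[0,1/\kappa)$ on every other map, by Proposition 1 and the resolution assumption. Thus $d\le2m$.

Conversely, take an approximating polynomial of degree $d$ and average it over permutations of the domain, as in Ambainis (2005). On valid encodings, each nonzero monomial reduces to one with distinct first indices. If it has $s_b$ factors with second index $b$, its average is

$$\frac{\prod_b(Lf_g(b))_{s_b}}{(L)_{\sum_bs_b}},$$

where $(x)_s$ is the falling factorial. The average is therefore a polynomial $p(f_g)$ of degree at most $d$. It satisfies $p(\nu)\ge1-1/\kappa$ and $|p(f_g)|\le1/\kappa$ for noninjective $g$.

Set $w=p^2$. This polynomial is nonnegative on every distribution. It has an unbiased estimator $W$ from $2d$ peer reports: replace the factors of each monomial by label indicators on distinct questions. The score $WS_2$ is admissible and uses $2d+2$ questions. By (9), every noninjective $g$ has

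$$\frac{D(g)}{D(\mathrm{id})}\le\frac1{(\kappa-1)^2}<\frac1\kappa.$$

Its resolution is $L$, and (11) completes the proof. □
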